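\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\In}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kpt}{k_{\mathrm{pt}}}
\newcommand{\kun}{k_{\mathrm{un}}}

\title[Convergence of Bayesian chance constrained programs]{Bayesian Chance Constrained Optimization: Necessary and Sufficient Conditions for Convergence of the Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

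\begin{document}

\begin{abstract}
Jaiswal, Honnappa and Rao bounded the probability that a variational Bayesian chance constrained program misses the true optimal value. They assume one test that detects every change of the feasible region. For independent observations, we replace this assumption by weaker conditions and show that these cannot be weakened further. For the exact posterior, and for every convex variational family, it suffices to test one decision at a time. The decision set and the number of constraints are arbitrary, and no sieve is used. We then classify all problems with known cost and bounded $\chi^2$-divergences, except at one critical confidence level. Let $\tau_n$ bound the combined prior mass and variational error. The worst-case failure probability of the exact posterior is either $O(\tau_n)$, or of exact order $\sqrt{\tau_n}$, or tends to one. In the middle regime, a non-convex variational family can fail with probability tending to one. A simple staffing problem lies in this regime.
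\end{abstract}

\maketitle

\section{Introduction}

Suppose that a decision $x\in\cX$ is to be chosen by solving
\begin{equation}\tag{TP}
V^*=\inf\{f(x,\xi_0):\ x\in\cX,\ g_i(x,\xi_0)\le 0\ \text{for all } i\in I\},
\end{equation}
where the parameter $\xi_0\in\Theta$ is seen only through $n$ observations. Let $Q_n$ be a variational approximation to the posterior distribution of the parameter. Jaiswal, Honnappa and Rao~\cite{JHR} proposed the program
\begin{equation}\tag{VBJCCP}
V_n=\inf\Big\{\int f(x,\xi)\,Q_n(d\xi):\ x\in\cX,\ Q_n\big(g_i(x,\xi)\le0\ \text{for all } i\in I\big)\ge\beta\Big\},
\end{equation}
with confidence level $\beta\in(0,1)$. When $Q_n$ is the exact posterior, the program is called (BJCCP). Their main result \cite[Theorem~4.2]{JHR} concerns a single constraint, a compact $\cX$ and continuous functions. It states that, for $\eta>0$ and $\delta\in(0,\beta)$,
\begin{equation}\label{eq:JHR}
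P_0\big(|V_n-V^*|>2\eta\big)\le\Big[\frac{M_1}{\min(\delta,1-\beta)}+\frac{M_2}{\eta}\Big](\epsilon_n^2+\eta_n^2).
\end{equation}
Here $\epsilon_n$ is a posterior contraction rate and $\eta_n^2$ is the variational error.

The main hypothesis behind \eqref{eq:JHR} is a uniform test. Within a sieve, one test must separate $\xi_0$ from all parameters whose feasible region differs from the true one. A second test does the same for the cost, uniformly in $x$. Such tests need not exist when the decisions are schedules or policies and the model is nonparametric. This paper determines what is needed in their place. The contributions are as follows.

\begin{enumerate}
\item Theorem~\ref{thm:rate} gives finite-sample bounds with no restriction on $\cX$ or $I$. For convex variational families, including the exact posterior, the tests may depend on the decision. No union bound or entropy term appears, although the selected decision depends on the data.
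\item Theorem~\ref{thm:class} shows that overestimation of $V^*$ is governed by a critical confidence level $\beta^*$. This is the best feasibility probability that a frequentist rule can guarantee near $\xi_0$.
\item The same theorem shows that underestimation is governed by two testing numbers. Tests for individual decisions are necessary and sufficient for convex families. A common test is necessary and sufficient for arbitrary families. In \emph{every} problem that has the former but not the latter, the worst-case rate for convex families is exactly the square root of the rate in \eqref{eq:JHR}.
\end{enumerate}

Our setting is narrower than that of \cite{JHR} in some respects. The data are independent and identically distributed, and the uncertain part of the cost is bounded. The classification assumes a known cost and bounded $\chi^2$-divergences, and its statement for $\beta>\beta^*$ also uses compactness. Necessity refers to bounds that hold for all priors with a given mass near $\xi_0$, so the least favorable prior may depend on $n$.

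\subsection{Relevant Literature}

The proof of \eqref{eq:JHR} uses the prior mass and testing method of \cite{GGV}, in the variational form of Zhang and Gao~\cite{ZG}. Our Lemma~\ref{lem:fixed} and part (c) of Theorem~\ref{thm:rate} follow that method. Consistency of other Bayesian formulations of stochastic optimization is studied in \cite{WZZ,SZL,CMJ}, for finite-dimensional parameters. In general models, prior mass alone does not give Hellinger consistency~\cite{BSW}. Tests can be avoided by tempering the likelihood~\cite{Zhang,AR}, but this changes the program. We keep the untempered posterior of \cite{JHR}.

Several known ideas enter the proofs. Barron~\cite{Barron} showed by a telescoping sum that prior mass controls predictive distributions on average over the sample size; see also \cite{Walker,MH}. The use of Csisz\'ar's Pythagorean inequality~\cite{Csiszar} in such sums is familiar from exponential weights~\cite{HEK}. For a fixed sample size we use a variational version of the harmonic mean identity for leave-one-out densities~\cite{GDC}. The lower bounds start from the duality between tests and mixtures due to Kraft and Le Cam~\cite{Kraft}. The random priors with power-law weights are inspired by the random energy model~\cite{Ruelle} and the Poisson functional representation~\cite{LEG}. Zhang~\cite{Zhang} showed by example that prior mass alone gives no rate for the posterior mode.

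Section~\ref{sec:not} defines testing numbers and reliable rules, and Section~\ref{sec:vb} describes the variational approximation. Section~\ref{sec:asym} states and proves the two theorems. Section~\ref{sec:app} treats stochastic programs and a staffing problem. The lemmas are proved in Section~\ref{sec:proofs}.

\section{Notations and Definitions}\label{sec:not}

The model $\{P_\xi:\xi\in\Theta\}$ has jointly measurable densities $p_\xi$ with respect to a $\sigma$-finite measure. The observations $X_1,X_2,\dots$ are independent with law $P_0=P_{\xi_0}$. We also write $P_\xi$ and $\E_\xi$ for probability and expectation under repeated sampling from $P_\xi$. Put
\[
r_\xi=\frac{p_\xi}{p_0},\qquad L_n(\xi)=\prod_{i=1}^n r_\xi(X_i),\qquad
v=\sup_\xi\int\frac{p_0^2}{p_\xi},\qquad \bar v=\max\Big\{v,\ \sup_\xi\int\frac{p_\xi^2}{p_0}\Big\}.
\]
Both $v$ and $\bar v$ lie in $[1,\infty]$. The set of parameters under which $x$ is feasible is
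\[
A_x=\{\xi: g_i(x,\xi)\le0\text{ for all }i\in I\}.
\]
We assume that $f$ and the set $\{(x,\xi):\xi\in A_x\}$ are measurable, and that $V^*$ is finite. An infeasible program has value $+\infty$. Probabilities are outer probabilities where necessary.

Fix an accuracy $\eta>0$, and define
\[
\cC=\{x: f(x,\xi_0)<V^*-\eta\},\qquad \cG=\{x: f(x,\xi_0)\le V^*+\eta\}.
\]
Every decision in $\cC$ is infeasible for (TP). To recover $V^*$, the chance constraint has to reject all of $\cC$ and accept some point of $\cG$.

\begin{definition}[Testing number]
For nonempty $A\subseteq\Theta$, let $N(A)$ be the least $k\ge1$ for which some test $\phi(X_1,\dots,X_k)\in[0,1]$ has $\E_0\phi\le1/4$ and $\inf_{\xi\in A}\E_\xi\phi\ge3/4$. Put $N(A)=\infty$ if there is no such $k$, and $N(\emptyset)=0$. The pointwise and uniform testing numbers of (TP) are
\[
\kpt=\sup_{x\in\cC}N(A_x),\qquad \kun=N\Big(\bigcup_{x\in\cC}A_x\Big).
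\]
\end{definition}

Suppose $N(A)\le k$. Average $\phi$ over $l$ disjoint blocks and compare the average with $1/2$. By Hoeffding's inequality, this gives a $\{0,1\}$-valued test $\phi_l$, based on $lk$ observations, with
\begin{equation}\label{eq:amp}
\E_0\phi_l\le e^{-l/8},\qquad \sup_{\xi\in A}\E_\xi(1-\phi_l)\le e^{-l/8}.
\end{equation}
In particular, finiteness of $N$ is preserved under finite unions. A nonmeasurable $A$ may be enlarged to the measurable set $\{\xi:\E_\xi\phi\ge3/4\}$.

\begin{definition}[Reliable rule]
A $k$-sample rule is a randomized decision $\hat x\in\cG$ based on $X_1,\dots,X_k$. It is $\gamma$-reliable if
\[
N\big(\{\xi: P_\xi(\xi\in A_{\hat x})<\gamma\}\big)\le k .
\]
The critical level $\beta^*$ is the supremum of those $\gamma\in[0,1]$ for which a $\gamma$-reliable rule exists for some $k$.
\end{definition}

Like tests, rules are only devices of the analysis and may depend on $\xi_0$. If $\bar x\in\cG$ and $N(\Theta\setminus A_{\bar x})\le k$, the constant rule $\bar x$ is $1$-reliable. Rules that use the data cover more problems.

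\begin{example}
Let $\Theta$ be the continuous densities on $[0,1]$, let $P_0$ be uniform, and fix $c,\eta\in(0,1)$. Minimize $x\in[0,1]$ subject to $p_\xi(x)\ge c$. Then $N(\Theta\setminus A_x)=\infty$ for every $x$, because a narrow dip in the density cannot be detected. However, the first observation to fall in $\cG=[0,\eta]$ is infeasible with probability at most $c\eta/P_\xi[0,\eta]$. For each $\varepsilon>0$, the set where $P_\xi[0,\eta]<(1-\varepsilon)\eta$ has finite testing number. Hence $\beta^*\ge1-c$.
\end{example}

\section{Variational Bayesian Chance Constrained Optimization}\label{sec:vb}

Let $\Pi$ be the prior, let $Z_n=\int L_n\,d\Pi$, and let $d\Pi_n=L_n\,d\Pi/Z_n$ be the posterior. Given a family $\cQ$, the variational posterior is
\[
Q_n\in\operatorname*{arg\,min}_{Q\in\cQ}\KL(Q\|\Pi_n).
\]
As in \cite{JHR}, we assume that a measurable minimizer exists. Either $\cQ$ consists of all distributions, so that $Q_n=\Pi_n$, or all its members satisfy $\KL(Q\|\Pi)<\infty$. In the second case $Q_n$ maximizes the evidence lower bound
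\[
\mathcal L_n(Q)=\int\log L_n\,dQ-\KL(Q\|\Pi)=\log Z_n-\KL(Q\|\Pi_n).
\]
A family is \emph{convex} if it is closed under finite mixtures. The family of all distributions is convex. Mean-field families are generally not.

The prior and the family enter our bounds only through the nonincreasing sequence
\[
\rho_n=\frac1n+\inf_{Q\in\cQ}\Big\{\frac1n\KL(Q\|\Pi)+\int\KL(P_0\|P_\xi)\,Q(d\xi)\Big\},
\]
which we assume finite. For the exact posterior, $\rho_n\to0$ whenever every Kullback--Leibler neighborhood of $P_0$ has positive prior mass. If the point mass $\delta_{\xi_0}$ belongs to $\cQ$, then
\begin{equation}\label{eq:atom}
n\rho_n\le 1-\log\Pi(\{\xi_0\}).
\end{equation}

To compare with \eqref{eq:JHR}, recall that $\eta_n^2=n^{-1}\inf_{Q\in\cQ}\E_0\KL(Q\|\Pi_n)$. The assumptions of \cite{JHR} include $n\epsilon_n^2\ge1$. They also provide a set of prior mass at least $e^{-C_2n\epsilon_n^2}$ on which $\KL(P_0\|P_\xi)\le C_3\epsilon_n^2$.

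\begin{proposition}\label{prop:compare}
Under these conditions, $\rho_n\le(1+C_2+C_3)\epsilon_n^2+\eta_n^2$.
\end{proposition}

\begin{proof}
If $\KL(Q\|\Pi)<\infty$, then
\[
\E_0\KL(Q\|\Pi_n)=\E_0\log Z_n+\KL(Q\|\Pi)+n\int\KL(P_0\|P_\xi)\,Q(d\xi).
\]
Take $Q$ to be the prior conditioned on the set above. The left side is nonnegative, so $-\E_0\log Z_n\le(C_2+C_3)n\epsilon_n^2$. Now take the infimum of the identity over $\cQ$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asym}

\subsection{Convergence rate}

Write $B_{x,t}=\{\xi:|f(x,\xi)-f(x,\xi_0)|>t\}$.

\begin{assumption}\label{ass:main}
There are an integer $k\ge1$ and numbers $\gamma\in(\beta,1]$ and $\kappa\ge0$ such that
\begin{enumerate}
\item[(i)] $N(A_x)\le k$ for each $x\in\cC$;
\item[(ii)] a $\gamma$-reliable $k$-sample rule exists;
\item[(iii)] $N(B_{x,t})\le\kappa/t^2$ for each $x\in\cX$ and $t\ge\eta/4$.
\end{enumerate}
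\end{assumption}

We call the cost \emph{known} if $f$ does not depend on $\xi$. Then (iii) holds with $\kappa=0$. The first three lemmas hold for every variational family.

\begin{lemma}\label{lem:fixed}
Every fixed set $A$ satisfies $\E_0Q_n(A)\le32N(A)\rho_n$.
\end{lemma}

\begin{lemma}\label{lem:rule}
Under Assumption~\ref{ass:main}(ii),
\[
P_0\big(Q_n(A_x)<\beta\text{ for all }x\in\cG\big)\le\frac{34k\rho_n}{(\gamma-\beta)^2}.
\]
\end{lemma}

Lemma~\ref{lem:fixed} does not apply to a set selected by the optimizer. For such sets we use the error in predicting $j$ further observations,
\[
D_{n,j}=\KL\Big(P_0^{\otimes j}\,\Big\|\,\int P_\xi^{\otimes j}\,Q_n(d\xi)\Big),\qquad D_{n,0}=0.
\]
One such random variable controls all sets with a given testing number.

\begin{lemma}\label{lem:simul}
Let $k\ge0$ and $l\ge1$ be integers. Simultaneously for all $A$ with $N(A)\le k$,
\[
Q_n(A)\le4e^{-l/8}+4D_{n,lk}.
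\]
\end{lemma}

\begin{lemma}\label{lem:convex}
If $\cQ$ is convex, then for all $n,j\ge1$,
\[
\E_0D_{n,j}\le3j\sqrt{v\rho_n}\qquad\text{and}\qquad\frac1n\sum_{n'=n}^{2n-1}\E_0D_{n',j}\le3j\rho_n .
\]
\end{lemma}

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{ass:main} holds, and put
\[
e_n=P_0\big(|V_n-V^*|>2\eta\big),\qquad
\Lambda=\frac{k\log(8/\beta)}{\beta}+\frac{k}{(\gamma-\beta)^2}+\frac{\kappa}{\eta^2}.
\]
There is an absolute constant $C$ such that the following hold for every prior and every $n$.
\begin{enumerate}
\item[(a)] If $\cQ$ is convex, then $e_n\le C\Lambda\sqrt{v\rho_n}$.
\item[(b)] If $\cQ$ is convex, then $n^{-1}\sum_{n'=n}^{2n-1}e_{n'}\le C\Lambda\rho_n$, even when $v=\infty$.
\item[(c)] If (i) and (iii) hold for the unions $\bigcup_{x\in\cC}A_x$ and $\bigcup_{x\in\cX}B_{x,t}$, then $e_n\le C\Lambda\rho_n$ for every family $\cQ$.
\end{enumerate}
If the cost is known, $2\eta$ may be replaced by $\eta$ in the definition of $e_n$.
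\end{theorem}

\begin{proof}
Consider the three events
\begin{align*}
\Omega_1&=\{Q_n(A_x)<\beta\text{ for all }x\in\cC\},\qquad
\Omega_2=\{Q_n(A_x)\ge\beta\text{ for some }x\in\cG\},\\
\Omega_3&=\Big\{\sup_{x}\int|f(x,\xi)-f(x,\xi_0)|\,Q_n(d\xi)\le\eta\Big\}.
\end{align*}
On $\Omega_1\cap\Omega_2$, the infimum of $f(\cdot,\xi_0)$ over the feasible set of (VBJCCP) is within $\eta$ of $V^*$. On $\Omega_3$ this infimum is within $\eta$ of $V_n$, and for a known cost it equals $V_n$. It therefore suffices to bound the probabilities of the three complements.

We may assume $\rho_n\le1$, so that $\rho_n\le\sqrt{v\rho_n}$. Since $\rho_n$ is nonincreasing, Lemma~\ref{lem:rule} handles $\Omega_2$ in all three parts. For $\Omega_3$, put $t_j=2^j\eta/4$ and use
\begin{equation}\label{eq:layers}
\int|f(x,\xi)-f(x,\xi_0)|\,Q_n(d\xi)\le t_0+\sum_{j\ge0}t_jQ_n(B_{x,t_j}).
\end{equation}

(a) Put $\Delta=3\sqrt{v\rho_n}$, so that $\E_0D_{n,j}\le j\Delta$ by Lemma~\ref{lem:convex}. Let $l=\lceil8\log(8/\beta)\rceil$. Lemma~\ref{lem:simul} gives $\sup_{x\in\cC}Q_n(A_x)\le\beta/2+4D_{n,lk}$. Markov's inequality then yields
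\[
P_0(\Omega_1^c)\le 8lk\Delta/\beta .
\]
Next let $k_j=\lfloor\kappa/t_j^2\rfloor$ and $l_j=12(j+1)$. Lemma~\ref{lem:simul} gives $Q_n(B_{x,t_j})\le4^{-j}+4D_{n,l_jk_j}$ for all $x$. Hence the right side of \eqref{eq:layers} is at most $3t_0+Y$, where $Y=4\sum_jt_jD_{n,l_jk_j}$ does not depend on $x$. Moreover,
\[
\E_0Y\le\frac{48\kappa\Delta}{t_0}\sum_{j\ge0}(j+1)2^{-j}=\frac{192\kappa\Delta}{t_0}.
\]
Thus $P_0(\Omega_3^c)\le P_0(Y>t_0)\le192\kappa\Delta/t_0^2$, which proves (a).

(b) Apply the same Markov bounds at each sample size $n'\in[n,2n)$ and average them. The second inequality of Lemma~\ref{lem:convex} allows $\Delta=3\rho_n$.

(c) Lemma~\ref{lem:fixed}, applied to $\bigcup_{x\in\cC}A_x$, gives $P_0(\Omega_1^c)\le32k\rho_n/\beta$. In \eqref{eq:layers}, replace $B_{x,t_j}$ by its union over $x$. By Lemma~\ref{lem:fixed}, the resulting sum has expectation at most $64\kappa\rho_n/t_0$. Hence $P_0(\Omega_3^c)\le64\kappa\rho_n/(3t_0^2)$.
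\end{proof}

Suppose that the tests assumed in \cite{JHR} exist on all of $\Theta$ and that $f$ is bounded. Then the hypotheses of (c) hold for some finite $k$ and $\kappa$, with $\gamma=1$ and a solution of (TP) as the constant rule. By Proposition~\ref{prop:compare}, part (c) recovers the order of \eqref{eq:JHR} for fixed $\eta$. Parts (a) and (b) need no common test.

\subsection{Necessity and exact rates}

Fix a sequence $\tau_n\to0$ with $\tau_n\ge30(\log n)/n$. Define
\[
R_n^{\mathrm{all}}=\sup\big\{P_0(|V_n-V^*|>\eta):\ (\Pi,\cQ)\text{ satisfies }\rho_n\le\tau_n\big\}.
\]
Let $R_n^{\mathrm{conv}}$ be the same supremum over convex families, and let $R_n^{\mathrm B}$ be the supremum for the exact posterior. Then $R_n^{\mathrm B}\le R_n^{\mathrm{conv}}\le R_n^{\mathrm{all}}$. The model and the optimization problem stay fixed as $n$ grows.

\begin{lemma}\label{lem:kraft}
If $N(A)>12n^3$, there is a finitely supported probability measure $\mu$ on $A$ with $\E_0|\int L_n\,d\mu-1|\le2/n$.
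\end{lemma}

\begin{theorem}\label{thm:class}
Suppose that the cost is known and $\bar v<\infty$. In the case $\beta>\beta^*$, suppose also that $\cX$ is a compact metric space and that $f$ and all $g_i(\cdot,\xi)$ are lower semicontinuous. Then, as $n\to\infty$,
\begin{center}
\begin{tabular}{llcc}
\toprule
&Condition&$R_n^{\mathrm B}$ and $R_n^{\mathrm{conv}}$&$R_n^{\mathrm{all}}$\\
\midrule
\textup{(I)}&$\beta<\beta^*$ and $\kun<\infty$&$O(\tau_n)$&$O(\tau_n)$\\
\textup{(II)}&$\beta<\beta^*$, $\kpt<\infty$ and $\kun=\infty$&$\asymp\sqrt{\tau_n}$&$\to1$\\
\textup{(III)}&$\beta>\beta^*$ or $\kpt=\infty$&$\to1$&$\to1$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The upper bounds in (I) and (II) are parts (c) and (a) of Theorem~\ref{thm:rate}. We prove the lower bounds.

\medskip\noindent\textbf{Step 1: $\kpt=\infty$.}
Choose $x\in\cC$ with $N(A_x)>12n^3$, and take $\mu$ on $A_x$ from Lemma~\ref{lem:kraft}. By \eqref{eq:atom}, the prior $n^{-1}\delta_{\xi_0}+(1-n^{-1})\mu$ has $\rho_n\le\tau_n$. Its posterior satisfies
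\[
\Pi_n(A_x)=\frac{(n-1)\int L_n\,d\mu}{1+(n-1)\int L_n\,d\mu}\longrightarrow1
\]
in probability. So $V_n\le f(x)<V^*-\eta$ with probability tending to one.

\medskip\noindent\textbf{Step 2: $\beta>\beta^*$.}
Fix $w\in(0,1/2)$ with $\beta-7w>\beta^*$. Consider the priors $\Pi=w\delta_{\xi_0}+(1-w)\mu$ with $\mu$ finitely supported. For large $n$, all of them have $\rho_n\le\tau_n$. We claim that the infimum of $P_0(V_n\le V^*+\eta)$ over these priors is zero for every $n$.

Suppose instead that this infimum equals $\varepsilon>0$ for some $n$. Adjoin to the compact set $\cG$ an isolated point $\bot$, meaning abstention. Put $\ell(x,\xi)=\In_{A_x}(\xi)-\beta$ and $\ell(\bot,\xi)=0$. For a randomized decision $d\in\cG\cup\{\bot\}$ based on $n$ observations, define
\[
a(d)=P_0(d\ne\bot),\qquad H(d,\xi)=\E_\xi\ell(d,\xi)+3w\,a(d).
\]
Given $\mu$, let $d_\mu$ select a point of $\cG$ that is feasible for (BJCCP), and abstain if there is none. Only finitely many patterns of feasibility occur on the support of $\Pi$, so the selection can be made measurable. By compactness and semicontinuity, a finite $V_n$ is attained. Therefore $a(d_\mu)\ge\varepsilon$.

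The posterior mean of $\ell(d_\mu,\cdot)$ is nonnegative, so $\int\E_\xi\ell(d_\mu,\xi)\,d\Pi\ge0$. Also $\E_0\ell(d_\mu,\xi_0)\le a(d_\mu)$. It follows that
\[
\int H(d_\mu,\xi)\,\mu(d\xi)\ge\Big(3w-\frac{w}{1-w}\Big)a(d_\mu)\ge w\varepsilon .
\]

The Markov kernels from a $\sigma$-finite measure space to a compact metric space form a compact convex set. The topology is that of integration against products of an integrable function of the data and a continuous function of the action \cite[\S\S42--43]{Strasser}. Since $\ell(\cdot,\xi)$ is bounded and upper semicontinuous, $H(\cdot,\xi)$ is affine and upper semicontinuous. For a payoff that is affine in both variables and upper semicontinuous in a compact maximizing variable, the supremum and infimum may be exchanged~\cite{Fan}. Hence a single $d$ satisfies
\[
H(d,\xi)\ge w\varepsilon\qquad\text{for all }\xi\in\Theta .
\]
Taking $\xi=\xi_0$ shows that $a=a(d)>0$. If $P_\xi(d\ne\bot)\ge a/2$, then
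\[
P_\xi(\xi\in A_d\mid d\ne\bot)\ge\beta-\frac{3wa}{P_\xi(d\ne\bot)}\ge\beta-6w .
\]
Run $d$ on $l$ disjoint blocks. Return its first output other than $\bot$, or a fixed point of $\cG$ if there is none. For large $l$, this rule is feasible with probability at least $\beta-6w-(1-a/2)^l\ge\beta-7w$ under every such $\xi$. The remaining parameters have $P_\xi(d\ne\bot)<a/2$. For large $l$ they are separated from $\xi_0$ by counting abstentions. The rule is thus $(\beta-7w)$-reliable, which contradicts $\beta-7w>\beta^*$. This completes (III).

\medskip\noindent\textbf{Step 3: a random prior for case (II).}
Let $U=\bigcup_{x\in\cC}A_x$, and note that $\xi_0\notin U$. If $Q_n$ gives mass at least $\beta$ to a single point of $U$, then $V_n<V^*-\eta$. Put
\[
\theta=\sqrt{\tau_n/(30\bar v)},\qquad\alpha=1-\theta,\qquad h=\bar vn\theta^2\ge\log n .
\]
Then $\theta\to0$ and $n\theta\to\infty$. We take $n$ large throughout; in particular $\theta\le1/4$.

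Write $K_\xi=\KL(P_\xi\|P_0)$. On $U$ we have $1/(2\kpt)\le K_\xi\le\log\bar v$, by the inequalities of Pinsker and Jensen. Cover $U$ by finitely many sets $\{\xi\in U:|K_\xi-K|\le\theta\}$ with $K\ge1/(2\kpt)$. Since $N(U)=\infty$, one of them has infinite testing number. Fix its center $K$, and take $\mu$ on this set from Lemma~\ref{lem:kraft}. Define $m_s=\int L_n^s\,d\mu$. We claim that, with $P_0$-probability tending to one,
\begin{equation}\label{eq:moments}
m_\alpha\ge\tfrac12e^{-\theta nK-2h},\qquad m_{\alpha^2}\le e^{-(1-\alpha^2)nK+15h}.
\end{equation}

Under $P_\xi$, the variable $Y=\log r_\xi(X_1)$ has mean $K_\xi$ and satisfies $\E_\xi Y^2\le\E_\xi e^{|Y|}\le2\bar v$. Chebyshev's inequality gives
\[
\E_0\int L_n\In_{\{\log L_n>n(K+2\theta)\}}\,d\mu=\int P_\xi\big(\log L_n(\xi)>n(K+2\theta)\big)\,\mu(d\xi)\le\frac{2\bar v}{n\theta^2}\to0 .
\]
Also $m_1\to1$ in probability, and $L_n^\alpha\ge e^{-\theta n(K+2\theta)}L_n$ wherever $\log L_n\le n(K+2\theta)$. This proves the first bound in \eqref{eq:moments}.

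For the second, use Taylor's formula and $y^2e^{|y|/2}\le3e^{|y|}$. For $0\le\lambda\le1/2$ they give
\[
\E_0r_\xi^{1-\lambda}=\E_\xi e^{-\lambda Y}\le1-\lambda K_\xi+3\bar v\lambda^2 .
\]
With $\lambda=1-\alpha^2\le2\theta$ we obtain $\E_0m_{\alpha^2}\le e^{-(1-\alpha^2)nK+14h}$. Markov's inequality completes the proof of \eqref{eq:moments}.

For large $n$ we have $K\ge18\bar v\theta$. Put $J=\lceil e^{n(K-18\bar v\theta)}\rceil$, so that
\[
e^{\theta nK-18h}\le J^\theta\le2e^{\theta nK-18h},\qquad W:=\sum_{j\ge J}j^{-1/\alpha}\le\theta^{-1}J^{-\theta/\alpha}.
\]
Draw $\xi_J,\xi_{J+1},\dots$ from $\mu$, independently of each other and of the data, and set
\[
\Pi\ \propto\ e^{-28h}W\delta_{\xi_0}+\sum_{j\ge J}j^{-1/\alpha}\delta_{\xi_j}.
\]
This prior is finitely supported, because $\mu$ is. By \eqref{eq:atom}, every family containing $\delta_{\xi_0}$ has $n\rho_n\le1+\log2+28h\le30h=n\tau_n$.

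Condition on data satisfying \eqref{eq:moments}, and let $P'$ and $\E'$ refer to the draws $\xi_j$. The unnormalized posterior weights $T_j=j^{-1/\alpha}L_n(\xi_j)$ are independent. The weight of $\xi_0$ is $T_0=e^{-28h}W$. Since $1-\alpha^2=\theta+\alpha\theta$, we have
\begin{equation}\label{eq:two}
J^\theta m_{\alpha^2}m_\alpha^{-\alpha}\le4e^{-h}\le4/n,\qquad J^\theta m_\alpha\ge\tfrac12e^{-20h}.
\end{equation}

For $s>0$, put $t_s=(m_\alpha/s)^{1/\alpha}$ and $y(\xi)=(L_n(\xi)/t_s)^\alpha$. Then $T_j>t_s$ exactly when $j<y(\xi_j)$, and
\[
\int y\,d\mu=s,\qquad\int y^\alpha\,d\mu=s^\alpha m_{\alpha^2}m_\alpha^{-\alpha}.
\]
The interval $[J,y)$ contains at least $y-\min(y,J)\ge y-y^\alpha J^\theta$ integers. By \eqref{eq:two},
\begin{equation}\label{eq:count}
\sum_{j\ge J}P'(T_j>t_s)\ge s-4s^\alpha/n\ge s/2\qquad\text{whenever }s^\theta\ge8/n .
\end{equation}
Comparing a sum with an integral gives
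\begin{equation}\label{eq:trunc}
\E'\sum_{j\ge J}\min(T_j,t_s)\le\int\!\!\int_0^\infty\min(u^{-1/\alpha}L_n,t_s)\,du\,d\mu=\int\frac{t_sy}{\theta}\,d\mu=\frac{st_s}{\theta}.
\end{equation}
Finally, fix $s_0\ge1$ and let $s\le s_0$. From \eqref{eq:two} and $1/\alpha\le4/3$ we get $t_s/W\ge\theta(J^\theta m_\alpha/s)^{1/\alpha}\ge\theta(2s_0)^{-4/3}e^{-27h}$. Therefore
\begin{equation}\label{eq:truth}
T_0/t_s\le(2s_0)^{4/3}/(n\theta)\longrightarrow0 .
\end{equation}

\medskip\noindent\textbf{Step 4: the exact posterior in case (II).}
Let $b=(1-\beta)/3$ and $s=b\theta$. Then $s^\theta\to1$, so \eqref{eq:count} applies. For $j\ge J$, define the disjoint events
\[
E_j=\Big\{T_j>t_s,\ \sum_{i\ge J,\,i\ne j}T_i\le2bt_s\Big\}.
\]
Since $2b<1$, the second condition is unchanged if each $T_i$ is replaced by $\min(T_i,t_s)$. By \eqref{eq:trunc} it has probability at least $1/2$, and it is independent of $T_j$. Hence $P'(\bigcup_jE_j)\ge s/4$.

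By \eqref{eq:truth}, $T_0\le bt_s$ for large $n$. On $E_j$ we therefore have $\Pi_n(\{\xi_j\})\ge1/(1+3b)\ge\beta$. By Fubini's theorem, some realization of the prior fails with $P_0$-probability at least $(1-o(1))s/4$. Thus
\[
R_n^{\mathrm B}\ge(1-o(1))\,\frac{1-\beta}{12}\sqrt{\frac{\tau_n}{30\bar v}} .
\]

\medskip\noindent\textbf{Step 5: arbitrary families in case (II).}
Let $\cQ$ consist of the point masses at the atoms of $\Pi$. Since $\KL(\delta_\xi\|\Pi_n)=-\log\Pi_n(\{\xi\})$, the variational posterior is the point mass at a posterior mode. Fix $s\ge1$. By \eqref{eq:count} and independence, some $T_j$ exceeds $t_s$ with $P'$-probability at least $1-e^{-s/2}$. By \eqref{eq:truth}, the mode then lies in $U$. Fubini's theorem gives $\liminf_nR_n^{\mathrm{all}}\ge1-e^{-s/2}$, and we let $s\to\infty$.
\end{proof}

All these constructions have $\Pi(\{\xi_0\})\ge e^{-n\tau_n}$ and $\delta_{\xi_0}\in\cQ$. They therefore meet the prior mass condition of \cite{JHR} with $\epsilon_n^2+\eta_n^2=O(\tau_n)$. Consequently, for $\beta<\beta^*$, a bound of the order in \eqref{eq:JHR} holds at accuracy $\eta$ for all priors if and only if $\kun<\infty$.

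The family in Step 5 is a mean-field family for a degenerate parametrization. Write the parameter twice, as $(\xi,\xi)$. The only product measures that are absolutely continuous with respect to the prior are then point masses. We make no claim about particular smooth families.

\section{Application}\label{sec:app}

\subsection{Stochastic programs}

Let $f(x,\xi)=\E_\xi\bar f(x,X_1)$ and $g_i(x,\xi)=\E_\xi\bar g_i(x,X_1)-c_i$ for $i=1,\dots,m$, where $\bar f$ and $\bar g_i$ take values in $[0,1]$. This includes constraints on the probability of a service failure. Define
\[
V(s)=\inf\{f(x,\xi_0):\max_ig_i(x,\xi_0)\le s\}.
\]
Assume that $|V(s)-V^*|\le M|s|$ for $|s|\le s_0$, where $M\ge1$ and $0<s_0\le1$. This holds for convex programs with a strictly feasible point, since $V$ is then convex and finite near zero.

\begin{corollary}\label{cor:sp}
For every decision set $\cX$, prior $\Pi$, convex family $\cQ$ and $\eta\le s_0$,
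\[
P_0\big(|V_n-V^*|>2\eta\big)\le C_\beta\,\frac{M^2\log(2m)}{\eta^2}\sqrt{v\rho_n},
\]
where $C_\beta$ depends only on $\beta$. On average over sample sizes in $[n,2n)$, the same bound holds with $\rho_n$ in place of $\sqrt{v\rho_n}$.
\end{corollary}

\begin{proof}
Put $s=\eta/(2M)$. Each $x\in\cC$ has cost below $V(s)$, so $g_i(x,\xi_0)>s$ for some $i$. Hoeffding's inequality for the sample mean of $\bar g_i(x,\cdot)$ gives $N(A_x)=O(s^{-2})$.

Since $V(-s)<V^*+\eta$, some $\bar x\in\cG$ has $g_i(\bar x,\xi_0)\le-s$ for all $i$. A union bound over the constraints gives $N(\Theta\setminus A_{\bar x})=O(s^{-2}\log(2m))$. So the constant rule $\bar x$ is $1$-reliable for a $k$ of this order.

Finally, $N(B_{x,t})=O(t^{-2})$ for $t<1$, and $B_{x,t}$ is empty for $t\ge1$. Now apply Theorem~\ref{thm:rate}.
\end{proof}

Thus, when $v<\infty$, Kullback--Leibler support of the prior is enough for consistency of the value of (BJCCP). The class $\{\bar g_i(x,\cdot):x\in\cX\}$ need not obey a uniform law of large numbers.

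\subsection{Optimal Staffing}

An observation consists of a uniform time $z\in[0,1]$ and an indicator of whether a reserve server is needed at that time. The indicator has conditional mean $\xi(z)$, where $\xi$ is a piecewise constant function with values in $[1/4,3/4]$. A schedule $x$ is a finite union of intervals during which the server is on duty. Writing $|x|$ for its length, the problem is
\[
\text{minimize }|x|\quad\text{subject to}\quad\int_{[0,1]\setminus x}\xi(z)\,dz\le\frac14 .
\]
Take $\xi_0\equiv1/2$ and $\eta<1/6$. Then $V^*=1/2$, $V(s)=1/2-2s$ for $|s|\le1/4$, and $\bar v\le4/3$. The proof of Corollary~\ref{cor:sp} shows that $\kpt<\infty$ and $\beta^*=1$.

To see that $\kun=\infty$, divide $[0,1]$ into $q$ pairs of equal cells. In each pair, assign the values $1/4$ and $3/4$ in random order, independently across pairs. Each resulting $\xi$ admits a feasible schedule of length $1/3<V^*-\eta$: leave uncovered all the low cells, and a part of the high cells of total length $1/6$. The mixture of the laws $P_\xi^{\otimes k}$ agrees with $P_0^{\otimes k}$ unless two sampled times fall in the same pair. The total variation distance is therefore at most $k^2/q$. Letting $q\to\infty$ rules out a common test for every $k$.

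The problem lies in case (II) for every $\beta\in(0,1)$. The worst-case failure probability of (BJCCP) has exact order $\sqrt{\tau_n}$, while that of (VBJCCP) over unrestricted families tends to one.

\section{Conclusion}

Two requirements decide whether the value of a Bayesian chance constrained program converges for all priors with enough mass near the truth. The confidence level must be attainable by a frequentist rule, and decisions that are too cheap must be refutable by tests. Separate tests suffice for convex variational families, whereas arbitrary families need a common one. The boundary case $\beta=\beta^*$, necessary conditions for uncertain costs, and dependent observations are not settled here.

\section{Proofs}\label{sec:proofs}

We use the Donsker--Varadhan inequality $\int G\,dQ\le\KL(Q\|P)+\log\int e^G\,dP$. Put
\[
\Phi_n=\log Z_n-\KL(Q_n\|\Pi_n),\qquad F_n=-\E_0\Phi_n .
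\]
For each fixed $Q\in\cQ$ with $\KL(Q\|\Pi)<\infty$, we have $\mathcal L_n(Q)\le\Phi_n\le\log Z_n$. Also $\E_0Z_n\le1$. Hence $\Phi_n$ is integrable and $0\le F_n\le n\rho_n-1$.

Let $G(\xi,X_1,\dots,X_n)$ be bounded. The Donsker--Varadhan inequality with $P=\Pi_n$ gives $\int G\,dQ_n\le-\Phi_n+\log\int e^GL_n\,d\Pi$. Taking expectations and using Jensen's inequality, we obtain
\begin{equation}\label{eq:change}
\E_0\int G\,dQ_n\le n\rho_n-1+\log\sup_\xi\E_\xi e^{G(\xi,\cdot)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $k=N(A)$. Since $n\rho_n\ge1$, we may assume $1\le k\le n$. Put $l=\lfloor n/k\rfloor\ge n/(2k)$ and take $\phi_l$ from \eqref{eq:amp}. The function $G=(l/8)\In_A(\xi)(1-\phi_l)$ has $\E_\xi e^G\le2$ for all $\xi$. By \eqref{eq:change},
\[
\E_0Q_n(A)\le e^{-l/8}+\frac{8n\rho_n}{l}\le\frac{16n\rho_n}{l}\le32k\rho_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
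Again we may assume $k\le n$. Put $l=\lfloor n/k\rfloor$ and apply the rule to $l$ disjoint blocks of the data. Let $\nu$ be the average of the resulting $l$ distributions on $\cG$, and define
\[
S(\xi)=\nu\{x:\xi\in A_x\},\qquad U'=\{\xi:P_\xi(\xi\in A_{\hat x})<\gamma\}.
\]
For $\xi\notin U'$, the variable $S(\xi)$ is, under $P_\xi$, an average of $l$ independent variables in $[0,1]$ with mean at least $\gamma$. Let $G=l(\gamma-S(\xi))_+^2\In_{\{\xi\notin U'\}}$. Hoeffding's inequality gives $P_\xi(G>y)\le e^{-2y}$ for $y>0$, so $\E_\xi e^G\le2$. By \eqref{eq:change} and Lemma~\ref{lem:fixed},
\[
\E_0\int(\gamma-S)_+^2\,dQ_n\le\frac{n\rho_n}{l}+\E_0Q_n(U')\le34k\rho_n .
\]
If $Q_n(A_x)<\beta$ for all $x\in\cG$, then $\int S\,dQ_n=\int Q_n(A_x)\,\nu(dx)\le\beta$. Jensen's inequality then gives $\int(\gamma-S)_+^2\,dQ_n\ge(\gamma-\beta)^2$. Markov's inequality completes the proof.
\end{proof}

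\begin{proof}[Proof of Lemma~\ref{lem:simul}]
We may assume that $A$ is nonempty and $e^{-l/8}\le1/4$. Let $p$ and $\hat p$ be the densities of $P_0^{\otimes lk}$ and $\int P_\xi^{\otimes lk}\,Q_n(d\xi)$. We have $\hat p\le2p+2(\sqrt{\hat p}-\sqrt p)^2$ and $\int(\sqrt{\hat p}-\sqrt p)^2\le D_{n,lk}$. With the test $\phi_l$ for $A$ from \eqref{eq:amp},
\[
\tfrac12Q_n(A)\le\int\phi_l\,\hat p\le2e^{-l/8}+2D_{n,lk}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Suppose first that the members of $\cQ$ have finite divergence from the prior. Almost surely $\int r_\xi(X_i)\,d\Pi<\infty$ for all $i$. On this event, the Donsker--Varadhan inequality gives $\int\log_+r_\xi(X_i)\,dQ<\infty$ for all $Q\in\cQ$. So $\mathcal L_n(Q)$ can be split into its terms.

Because $\cQ$ is convex, the minimizer $Q_n$ is unique, and hence symmetric in the observations. It satisfies the Pythagorean inequality $\KL(Q\|\Pi_n)\ge\KL(Q\|Q_n)+\KL(Q_n\|\Pi_n)$ for all $Q\in\cQ$ \cite[Theorem~2.2]{Csiszar}. Equivalently,
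\begin{equation}\label{eq:pyth}
\mathcal L_n(Q)\le\Phi_n-\KL(Q\|Q_n),\qquad Q\in\cQ .
\end{equation}

\smallskip\noindent\textbf{Part 1: the averaged bound.}
Let $R=\prod_{i=n+1}^{n+j}r_\xi(X_i)$. By \eqref{eq:pyth} with $Q=Q_{n+j}$, followed by the Donsker--Varadhan inequality,
\begin{equation}\label{eq:forward}
\Phi_{n+j}-\Phi_n\le\int\log R\,dQ_{n+j}-\KL(Q_{n+j}\|Q_n)\le\log\int R\,dQ_n .
\end{equation}
For the exact posterior, the two ends of \eqref{eq:forward} are equal by Bayes' formula. The new observations are independent of $Q_n$, so in both cases
\begin{equation}\label{eq:incr}
0\le\E_0D_{n,j}\le F_{n+j}-F_n .
\end{equation}
In particular, $F_n$ is nondecreasing. Each one-step increment of $F$ occurs at most $\min(j,n)$ times in $\sum_{n'=n}^{2n-1}(F_{n'+j}-F_{n'})$. This sum is therefore at most
\[
\min(j,n)F_{2n+j}\le\min(j,n)(2n+j)\rho_n\le3jn\rho_n .
\]

\smallskip\noindent\textbf{Part 2: a fixed sample size.}
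Assume $v<\infty$. For $T>0$ put $\psi_\xi=\min(p_0/p_\xi,T)$, with $\psi_\xi=0$ where $p_0=0$. Write $r$ and $\psi$ for the values of $r_\xi$ and $\psi_\xi$ at $X_{n+1}$. Then $\log(1/r)=\log\psi+\log_+(1/(Tr))$. Apply \eqref{eq:pyth} at sample size $n+1$ with $Q=Q_n$, and then the Donsker--Varadhan inequality:
\begin{align}
\Phi_n-\Phi_{n+1}&\le\int\log\frac1r\,dQ_n-\KL(Q_n\|Q_{n+1})\notag\\
&\le\log\int\psi\,dQ_{n+1}+\int\log_+\frac1{Tr}\,dQ_n .\label{eq:backward}
\end{align}
For the exact posterior, \eqref{eq:backward} follows from Jensen's inequality and the identity
\[
\int\psi\,d\Pi_{n+1}=e^{\Phi_n-\Phi_{n+1}}\int\min(1,Tr)\,d\Pi_n .
\]
Since $Q_n$ is independent of $X_{n+1}$, the last term of \eqref{eq:backward} has expectation at most $v/T$.

For the first term, note that $\E_\xi\psi_\xi\le1$ and $\E_\xi\psi_\xi^2\le v$. The inequality $e^y\le1+y+y^2$ on $[0,1]$ then gives $\E_\xi e^{(\psi_\xi-1)/T}\le e^{v/T^2}$. Use \eqref{eq:change} at sample size $n+1$ with $G=T^{-1}\sum_{i\le n+1}(\psi_\xi(X_i)-1)$. By the symmetry of $Q_{n+1}$, all summands contribute equally, so
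\[
\E_0\log\int\psi\,dQ_{n+1}\le\E_0\int(\psi-1)\,dQ_{n+1}\le T\rho_{n+1}+v/T .
\]
Hence $F_{n+1}-F_n\le T\rho_n+2v/T$. Choosing $T=\sqrt{v/\rho_n}$ gives $F_{n+1}-F_n\le3\sqrt{v\rho_n}$. Summing $j$ such increments in \eqref{eq:incr} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kraft}]
For a dominated family, the theorem of Kraft and Le Cam~\cite{Kraft} states that
\[
\sup_\phi\inf_{\xi\in A}(\E_\xi\phi-\E_0\phi)=\inf_\mu d_{\mathrm{TV}}\Big(P_0^{\otimes n},\int P_\xi^{\otimes n}\,\mu(d\xi)\Big).
\]
Here $\phi$ ranges over tests based on $n$ observations, and $\mu$ over finitely supported probability measures on $A$.

Suppose the common value is at least $1/n$. Then some $\phi$ has $\E_\xi\phi-\E_0\phi\ge1/(2n)$ on $A$. Average it over $12n^2$ blocks and compare the average with $\E_0\phi+1/(4n)$. By Hoeffding's inequality, both error probabilities are at most $e^{-3/2}<1/4$. This gives $N(A)\le12n^3$, contrary to the hypothesis. So some $\mu$ has total variation distance below $1/n$, and this $\mu$ satisfies $\E_0|\int L_n\,d\mu-1|\le2/n$.
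\end{proof}

\end{document}
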